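# STABLE MONOTONE VARIATIONAL INEQUALITIES WHICH ARE NOWHERE WELL POSED

Claude

*Autonomous unpublished manuscript*

### ABSTRACT

In a reflexive Banach space, a monotone variational inequality solvable on an open set of parameters is well posed on a dense $G_\delta$ subset of it. This principle is shown to fail in every Banach space containing $\ell_\infty$. Each such space carries a continuous, strictly monotone problem on a bounded convex set which has exactly one solution for every parameter, while the solution depends continuously on the parameter nowhere. In $\ell_\infty\times\ell_1(\mathfrak c)$ the operator can be bounded and linear. In $\ell_\infty(I)$, with $I$ uncountable, a monotone problem can be solvable for every parameter and uniquely solvable for none. Combined with known renorming theorems, these results show that the principle holds in a Dedekind $\sigma$-complete Banach lattice exactly when the norm is order continuous.

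AMS Classification: 47H05, 49J40, 49K40, 90C33, 46B26.

Key Words: monotone operators, variational inequalities, linear complementarity, stable solvability, generic well-posedness, Banach lattices.

### SIGNIFICANCE AND EXPLANATION

A problem is well posed when its solution exists, is unique, and varies continuously with the data. For monotone problems in reflexive spaces, existence for all nearby data forces the other two properties for most of those data.

Many problems are naturally posed in nonreflexive spaces, such as $L^\infty$ and general Orlicz spaces. This paper determines the Banach function lattices in which existence still has these consequences. In the remaining ones, a problem can be uniquely solvable for all data and yet admit no convergent regularization method.

---

**1. Introduction.** Let $Z$ be a real Banach space with dual $W$ and pairing $\langle z,w\rangle$. Given a nonempty closed convex set $C\subset Z$, a monotone (possibly multivalued) operator $T$ from $Z$ into $W$, and a parameter $a\in W$, consider the problem

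$$\text{find } z\in C \text{ such that, for some } w\in T(z),\quad \langle z'-z,\,w-a\rangle\ge 0\ \text{ for all } z'\in C. \qquad \mathcal V(a)$$

Its solution set is $\Omega(a)=(T+N_C)^{-1}(a)$, where $N_C$ is the normal cone operator. Put $\mathcal D(\Omega):=\{a\mid\Omega(a)\ne\emptyset\}$. Following McLinden [13], call $\mathcal V(a)$ *stable* if $a\in\operatorname{int}\mathcal D(\Omega)$. Call it *well posed* if, in addition, $\Omega(a)$ is a singleton $\{z\}$ and $\|z_n-z\|\to0$ whenever $\|a_n-a\|\to0$ and $z_n\in\Omega(a_n)$.

Much of the interest of stability lies in the following two statements about the space $Z$.

(GU) For all $T$ and $C$, the set $\Omega(a)$ is a singleton for all $a$ in a residual subset of $\operatorname{int}\mathcal D(\Omega)$ [generic uniqueness].

(GW) For all $T$ and $C$, the well posed parameters form a dense $G_\delta$ subset of $\operatorname{int}\mathcal D(\Omega)$ [generic well-posedness].

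McLinden [13, Proposition 2(c)] records the conclusion of (GW) for reflexive $Z$ and maximal monotone $T+N_C$, on the basis of Fitzpatrick [7] and Kenderov-Robert [11]. He attributes his choice of reflexive spaces to the limits of the available tools.

There are good reasons to expect (GW) to hold in every Banach space. Reflexivity ordinarily serves to produce solutions, and here solutions are assumed to exist. Known arguments give (GW) in all separable spaces and all $L^1$ spaces. For convex minimization problems solvable for every $a$, the conclusion does hold in every Banach space, because theorems of James type convert existence into weak compactness.

We show that both statements are nevertheless false in general. The failure of (GW) takes a strong form. Say that $\Omega$ *jumps by $\kappa$ at $a$* if there is an $h\in W$ with $\|h\|\le1$ such that

$$\langle z^+-z^-,h\rangle\ge\kappa\quad\text{whenever } \varepsilon>0 \text{ and } z^\pm\in\Omega(a\pm\varepsilon h). \tag{1.1}$$

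At a stable parameter, a positive jump excludes even weak continuity along a line. In every space containing $\ell_\infty$ we construct a problem, uniquely solvable for all $a$, whose solution jumps by $2$ at every $a$.

The closest earlier work is the theory of generic continuity spaces of Giles-Kenderov-Moors-Sciffer [8] and Moors-Giles [15]. It concerns minimal multifunctions on arbitrary complete metric spaces, and [15] shows that such a multifunction into $\ell_\infty$ need not be generically continuous. Our problem is more rigid: the parameter space must be the dual of $Z$, the multifunction must be monotone, and it must have a value in $Z$, rather than $Z^{**}$, at every parameter. We know of no earlier counterexample meeting these requirements. The phenomenon also differs from the nonmaximal sums recently found by Yang [21] and Boţ [3], since $T+N_C$ is maximal monotone in our examples.

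In §2 we collect the positive results, which are essentially known. Section 3 supplies an existence theorem that needs no compactness assumption. The main results, Theorems 2 and 3, are in §4. Linear complementarity is treated in §5. In §6 we characterize (GW) among Dedekind $\sigma$-complete Banach lattices, and (GU) among $L^\infty$ spaces of semifinite measures.

As to notation, $\mathfrak c$ is the cardinality of the continuum and $\omega_1$ is the first uncountable ordinal. The space $\ell_\infty^c(X)$ consists of the bounded real functions on $X$ with countable support, under the supremum norm. One space *contains* another if it has a subspace isomorphic to it. No axioms beyond ZFC are used.

**2. Implications of stability which survive without reflexivity.** The multifunction $\Omega$ is monotone. Hence, for $\tau>0$,

$$\langle z,h\rangle\ge\langle z_0,h\rangle-\tau^{-1}\|z-z_0\|\,\|e\|\quad\text{if } z_0\in\Omega(a_0),\ z\in\Omega(a_0+\tau h+e). \tag{2.1}$$

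By Rockafellar [16], $\Omega$ is also locally bounded on $\operatorname{int}\mathcal D(\Omega)$. Recall that a norm $|\cdot|$ is *locally uniformly rotund* (LUR) if $|z_n|\to|z|$ and $|z_n+z|\to2|z|$ imply $z_n\to z$.

PROPOSITION 1. Suppose all the sets $\Omega(a)$ lie in a closed subspace $Y$ of $Z$, and let $|\cdot|$ be an equivalent norm on $Y$.

(a) If $|\cdot|$ is strictly convex, then $\Omega$ is singlevalued on a residual subset of $\operatorname{int}\mathcal D(\Omega)$.

(b) If $|\cdot|$ is LUR, then the well posed parameters form a dense $G_\delta$ subset of $\operatorname{int}\mathcal D(\Omega)$.

*Proof.* Let $O_k$ be the union of the open sets $V\subset\operatorname{int}\mathcal D(\Omega)$ for which there exist $\rho\in\mathbb R$ and $h\in W$, with $h\le|\cdot|$ on $Y$, such that

$$\rho-1/k\le\langle z,h\rangle\le|z|\le\rho\quad\text{for all } z\in\Omega(V).$$

To see that $O_k$ is dense, take a nonempty open $V_0\subset\operatorname{int}\mathcal D(\Omega)$ with $\rho:=\sup|\Omega(V_0)|<\infty$. Choose $a_0\in V_0$, $z_0\in\Omega(a_0)$ and $h\in W$ with $h\le|\cdot|$ on $Y$ and $\langle z_0,h\rangle>\rho-1/k$. Choose $\tau>0$ with $a_0+\tau h\in V_0$. By (2.1), a small ball about $a_0+\tau h$ serves as $V$.

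Now let $a\in\bigcap_kO_k$, $z\in\Omega(a)$, $a_n\to a$ and $z_n\in\Omega(a_n)$. For each $k$, the numbers $|z|$, $|z_n|$ and $|z+z_n|/2$ eventually lie in one interval of length $1/k$. Taking $a_n=a$ gives (a). In case (b) we get $z_n\to z$. Finally, the well posed parameters are those at which the oscillation of $\Omega$ vanishes, so they form a $G_\delta$ set. ∎

The argument goes back to Kenderov [10]; more general versions are in [8], [15]. By Troyanski [19], every weakly compactly generated space has an equivalent LUR norm. Thus (GW) holds in all separable spaces and all reflexive spaces.

PROPOSITION 2. Let $Z$ be arbitrary. If $T+N_C\subset\partial f$ for a proper lower semicontinuous convex function $f$, and $\mathcal D(\Omega)=W$, then the well posed parameters form a dense $G_\delta$ subset of $W$.

*Proof.* Each function $f-a$ attains its minimum. By the theorem of Saint Raymond [18] (see also Moors [14]), this makes the sublevel sets of $f$ weakly compact. Their closed linear span $Y$ is therefore weakly compactly generated, and Proposition 1(b) applies. ∎

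A counterexample with $\mathcal D(\Omega)=W$ must therefore obtain its solutions by some mechanism other than minimization.

**3. An existence theorem on well ordered sets.** Let $\Gamma$ be a well ordered set, and let $\ell_1^+(\Gamma)$ be the nonnegative cone of $\ell_1(\Gamma)$. Define operators from $\ell_1(\Gamma)$ into its dual $\ell_\infty(\Gamma)$ by

$$(Su)(\gamma):=\sum_{\beta<\gamma}u(\beta)-\sum_{\beta>\gamma}u(\beta),\qquad (Bu)(\gamma):=u(\gamma)+\sum_\beta u(\beta).$$

Put $A_\theta:=S+\theta B$ for $\theta\in\{0,1\}$. Then $S$ is skew-symmetric, $B$ is symmetric, and

$$\langle u,A_\theta u\rangle=\theta\sum_\gamma u(\gamma)^2+\theta\Big(\sum_\gamma u(\gamma)\Big)^2. \tag{3.1}$$

For $\Gamma=\mathbb N$ the operator $S$ is, up to sign, the one Gossez [9] introduced to exhibit a failure of solvability. On the nonnegative cone it has the opposite effect.

LEMMA 1. Let $(u^i)$ be a bounded family in $\ell_1^+(\Gamma)$, and take all limits along one ultrafilter on its index set. If

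$$\lim_j\lim_i\,\langle u^j,Su^i\rangle\ge0,$$

then $(u^i)$ converges in norm along that ultrafilter.

*Proof.* Adjoin to $\Gamma$ a last element, at which every $u^i$ vanishes. With $\sup\emptyset=0$, put

$$m(\gamma):=\lim_iu^i(\gamma),\qquad F(\gamma):=\lim_i\sum_{\beta\le\gamma}u^i(\beta),\qquad q(\gamma):=F(\gamma)-\sup_{\beta<\gamma}F(\beta).$$

Then $0\le m\le q$. Transfinite induction gives $F(\gamma)=\sum_{\beta\le\gamma}q(\beta)$, so $\|q\|_1=\lim_i\|u^i\|_1$. Put $d:=q-m$. Since

$$(Su^i)(\gamma)=2\sum_{\beta\le\gamma}u^i(\beta)-u^i(\gamma)-\|u^i\|_1,$$

the functions $Su^i$ converge pointwise to $Sq+d$. They are uniformly bounded, so the convergence is also weak\*. Hence

$$\lim_i\langle u^j,Su^i\rangle=\langle u^j,Sq+d\rangle=-\langle q,Su^j\rangle+\langle d,u^j\rangle .$$

As $q,d\in\ell_1(\Gamma)$, the limit of this expression in $j$ is

$$-\langle q,Sq+d\rangle+\langle d,m\rangle=-\sum_\gamma d(\gamma)^2 .$$

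The hypothesis forces $d=0$, so $\|m\|_1=\lim_i\|u^i\|_1$. Therefore

$$\|u^i-m\|_1=\|u^i\|_1+\|m\|_1-2\sum_\gamma\min\{u^i(\gamma),m(\gamma)\}\to0. \qquad ∎$$

THEOREM 1. Let $P$ be a nonempty bounded closed convex subset of $\ell_1^+(\Gamma)$, let $\varphi:P\to\mathbb R$ be bounded, convex and lower semicontinuous, and let $\theta\in\{0,1\}$. Then some $u\in P$ satisfies

$$\langle u'-u,A_\theta u\rangle+\varphi(u')-\varphi(u)\ge0\quad\text{for all } u'\in P. \tag{3.2}$$

*Proof.* First let $\theta=0$. For a nonempty finite set $i=\{u_1,\dots,u_r\}\subset P$, the matrix with entries $\langle u_k,Su_l\rangle+\varphi(u_k)-\varphi(u_l)$ is skew-symmetric. By the minimax theorem it maps some probability vector $\lambda$ to a nonnegative vector. Put $u^i:=\sum_l\lambda_lu_l$. By convexity of $\varphi$,

$$\langle u',Su^i\rangle+\varphi(u')\ge\varphi(u^i)\quad\text{for all } u'\in i.$$

Choose an ultrafilter containing all the sets $\{i\mid u'\in i\}$, $u'\in P$, and put $\eta:=\lim_i\varphi(u^i)$. Then

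$$\lim_i\langle u',Su^i\rangle+\varphi(u')\ge\eta\quad\text{for all } u'\in P. \tag{3.3}$$

Setting $u'=u^j$ and passing to the limit in $j$ verifies the hypothesis of Lemma 1. Thus $u^i\to u\in P$ in norm, and $\varphi(u)\le\eta$. Since $\langle u,Su\rangle=0$, (3.3) gives (3.2).

For $\theta=1$, apply this result to $\varphi+\frac12\langle\cdot,B\,\cdot\rangle$. Test the resulting inequality at $u+\tau(u'-u)$, use convexity of $\varphi$, divide by $\tau$, and let $\tau\downarrow0$. ∎

**4. Main results: the general variational inequality case.** Two examples are constructed together. Each starts from a set $X$, a well ordered set $K$ and, for each $n\ge1$, pairwise disjoint sets $R_{n,k}\subset X$, $k\in K$.

*Case I.* $X$ is the set of finite sequences of positive integers, $K=\{1,2,\dots\}$, and $R_{n,k}$ consists of the sequences of length at least $n$ whose $n$th term is $k$.

*Case II.* $X=K=\omega_1$, and $R_{n,k}=\{k\}$.

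Let $E:=\ell_\infty^c(X)$, with closed unit ball $U$. In Case I this space is $\ell_\infty$. Put $H_{n,k}:=\bigcup_{j<k}R_{n,j}$ and

$$\Gamma_n:=\{(n,k,y,v)\mid k\in K,\ y\in U,\ v\in U,\ v=0\text{ off }H_{n,k}\}.$$

Write $k_\gamma,y_\gamma,v_\gamma$ for the entries of $\gamma\in\Gamma_n$. The set $\Gamma:=\bigcup_n\Gamma_n$ has cardinality $\mathfrak c$; fix any well ordering of it. Give $Z_0:=E\times\ell_1(\Gamma)$ the maximum norm, let $W_0=E^*\times\ell_\infty(\Gamma)$ be its dual, and define

$$L_\theta(e,u):=(0,A_\theta u). \tag{4.1}$$

The operator $L_\theta$ is bounded, linear and monotone, and $L_0$ is skew-symmetric.

Call $u\in\ell_1^+(\Gamma)$ *balanced* if the measures $\pi_n:=4^nu|_{\Gamma_n}$ all have the same total mass $t=t(u)$. Then $t=3\|u\|_1$. The balanced vectors form a closed convex cone. On it define

$$y_n(u):=\sum_{\gamma\in\Gamma_n}\pi_n(\gamma)y_\gamma,\qquad b(u):=\sum_{n\ge1}2^{-n}\sum_{\gamma\in\Gamma_n}\pi_n(\gamma)v_\gamma .$$

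These maps into $E$ are additive and positively homogeneous, and their values have norm at most $t$. They are continuous, since the series for $b$ converges uniformly where $t$ is bounded. For $\xi\in R_{n,k}$ put

$$g_n(u)(\xi):=\begin{cases}\min\big\{\pi_n\{k_\gamma\le k\},\ \pi_n\{k_\gamma\ge k\}\big\}&\text{in Case I},\\ \pi_n\{k_\gamma\le k\}&\text{in Case II},\end{cases}$$

and put $g_n(u)(\xi):=0$ if $\xi$ lies in no $R_{n,k}$. The map $g_n$ is pointwise concave, positively homogeneous, and continuous into $\ell_\infty(X)$. Finally, set

$$I_N(u):=\{x\in E\mid \|x\|\le t,\ \ |x-y_n(u)|\le4g_n(u)\text{ for } n\le N\},\qquad I(u):=\bigcap_NI_N(u),$$

$$Q:=\{(x+b(u),\,u)\mid u\text{ balanced},\ x\in I(u)\}. \tag{4.2}$$

The properties just listed show that $Q$ is a closed convex cone, on which $\|z\|\le2t$. For a compact interval $J\subset[0,\infty)$, let $C_J$ be the part of $Q$ where $t\in J$, and let $P_J$ be its projection into $\ell_1(\Gamma)$. Write $C_0$ for $C_J$ with $J=\{1\}$.

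The idea is that each level $n$ holds a copy $y_n$ of $x$ but leaves $x$ free on certain coordinates. The term $b$ offers a reward of order $2^{-n}$ for placing these coordinates where the parameter has little mass. The other forces on level $n$ are only of order $4^{-n}$. The use of shrinking sets of free coordinates comes from the classical proofs that $\ell^c_\infty(\omega_1)$ has no equivalent strictly convex norm (Day [5]) and that $\ell_\infty$ has no equivalent LUR norm (see [6]).

THEOREM 2. Let $\Omega$ be the solution multifunction for $T=L_\theta$ on the bounded closed convex set $C_0\subset Z_0$.

(a) In both cases, and for $\theta=0$ or $1$, one has $\mathcal D(\Omega)=W_0$, and $\Omega$ jumps by $2$ at every $a\in W_0$.

(b) In Case I, $L_1$ is strictly monotone on $C_0$. Thus for $\theta=1$ every $\Omega(a)$ is a singleton.

(c) In Case II, every $\Omega(a)$ contains a segment of length $2$.

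The proof follows four lemmas, which use the following operation. Let $u$ be balanced, $t>0$ and $\|x\|\le t$. To *reset level $n$ to $(k,x,v)$* is to replace $\pi_n$ by a point mass of size $t$ at $(n,k,x/t,v)\in\Gamma_n$. Afterwards $y_n=x$, so $x$ satisfies the $n$th constraint. In particular, suppose $x\in I_N(u)$ and every level beyond $N$ is reset to $(\min K,x,0)$. The resulting $u'$ has the same $t$ and satisfies

$$x\in I(u'),\qquad\|u'-u\|_1\le4^{-N}t,\qquad\|b(u')-b(u)\|\le2^{-N}t. \tag{4.3}$$

Resetting every level with $x=0$ shows that each $C_J$ is nonempty.

Fix a parameter $a=(\mu,p)\in W_0$.

LEMMA 2. The set $P_J$ is bounded, closed and convex. The function

$$s(u):=\inf_Ns_N(u),\quad\text{where}\quad s_N(u):=\sup\{\mu(x)\mid x\in I_N(u)\},$$

is bounded, concave and upper semicontinuous on $P_J$.

*Proof.* Boundedness is clear. Convexity of $P_J$ and concavity of $s$ hold because $I$ and each $I_N$ have convex graphs.

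One has $I_N(u)=\{x\in E\mid\alpha_N(u)\le x\le\beta_N(u)\}$, where

$$\alpha_N:=\max\{-t,\ y_n-4g_n\ (n\le N)\},\qquad\beta_N:=\min\{t,\ y_n+4g_n\ (n\le N)\}.$$

Both depend continuously on $u$ in the supremum norm. Off the countable union of the supports of the $y_n(u)$, one has $\alpha_N\le0\le\beta_N$ for all $N$.

Suppose $\alpha_N\le\beta_N$ for every $N$. Then $\alpha:=\sup_N\alpha_N\le\beta:=\inf_N\beta_N$, and $\max\{\alpha,\min\{0,\beta\}\}$ belongs to $I(u)$. Thus $I(u)\neq\emptyset$ is equivalent to the closed conditions $\alpha_N\le\beta_N$, and $P_J$ is closed.

For $u,u'\in P_J$, the truncation $x\mapsto\max\{\alpha_N(u'),\min\{x,\beta_N(u')\}\}$ maps $I_N(u)$ into $I_N(u')$. It moves each point by at most

$$\max\{\|\alpha_N(u)-\alpha_N(u')\|,\ \|\beta_N(u)-\beta_N(u')\|\}.$$

Hence each $s_N$ is continuous on $P_J$, and $s$ is upper semicontinuous. ∎

Define

$$m_n:=\sup_{\gamma\in\Gamma_n}\mu(v_\gamma),\qquad\Delta_n(u):=\sum_{\gamma\in\Gamma_n}\pi_n(\gamma)\big(m_n-\mu(v_\gamma)\big).$$

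LEMMA 3. If $u$ is balanced and $x,x'\in I_n(u)$, then $|\mu(x-x')|\le8\Delta_n(u)$.

*Proof.* Put $e:=(x-x')/8$, so that $|e|\le g_n(u)$. Let $e_l$ equal $e$ on $H_{n,l}$ and $0$ elsewhere. Then $e_l\to e$ uniformly as $l$ increases through $K$. In Case I this holds because $\|e-e_l\|\le\pi_n\{k_\gamma\ge l\}$. In Case II it holds because $e$ has countable support.

Fix $l$, and let $\chi_\gamma$ be the characteristic function of $H_{n,l}\setminus H_{n,k_\gamma}$. The definition of $g_n$ gives $|e_l|\le\sum_\gamma\pi_n(\gamma)\chi_\gamma$. Hence

$$e_l=\sum_{\gamma\in\Gamma_n}\pi_n(\gamma)\,r\chi_\gamma\quad\text{for some } r\in U.$$

The functions $v_\gamma$ and $r\chi_\gamma$ have disjoint supports. So $v_\gamma\pm r\chi_\gamma$ lie in $U$ and vanish off $H_{n,\max\{l,k_\gamma\}}$, which gives $|\mu(r\chi_\gamma)|\le m_n-\mu(v_\gamma)$. Summing yields $|\mu(e_l)|\le\Delta_n(u)$. Now let $l$ increase. ∎

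LEMMA 4. There exists $u\in P_J$ such that $\Delta_n(u)\to0$ and every point $(x+b(u),u)$ with $x\in I(u)$ solves $\mathcal V(a)$ for $L_\theta$ and $C_J$.

*Proof.* By Lemma 2, Theorem 1 applies to $P_J$ and $\varphi(u):=-s(u)-\mu(b(u))-\langle u,p\rangle$. It gives $u\in P_J$ with

$$s(u')-s(u)+\mu\big(b(u')-b(u)\big)\le\langle u'-u,\,A_\theta u-p\rangle\quad\text{for all } u'\in P_J. \tag{4.4}$$

Put $c:=\|A_\theta u-p\|_\infty$. We claim that

$$\Delta_n(u)\le2ct\,2^{-n}. \tag{4.5}$$

This is trivial if $t=0$, so let $t>0$. Fix $n$, $\gamma\in\Gamma_n$ and $N\ge n$, and choose $x\in I_N(u)$ with $\mu(x)\ge s(u)-1/N$. Reset the levels beyond $N$ as in (4.3), and also reset level $n$ to $(k_\gamma,x,v_\gamma)$. The resulting $u'$ has $x\in I(u')$. Thus $u'\in P_J$ and $s(u')\ge\mu(x)$. Substitution in (4.4) gives

$$-\frac1N+2^{-n}\sum_{\beta\in\Gamma_n}\pi_n(\beta)\big(\mu(v_\gamma)-\mu(v_\beta)\big)-2^{-N}t\|\mu\|\le ct\,(2\cdot4^{-n}+4^{-N}).$$

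Let $N\to\infty$ and then take the supremum over $\gamma$. This proves (4.5).

For any $x\in I(u)$, Lemma 3 gives

$$\mu(x)\le s(u)\le s_n(u)\le\mu(x)+8\Delta_n(u),$$

so $\mu(x)=s(u)$. Put $z:=(x+b(u),u)$. Every $z'=(x'+b(u'),u')\in C_J$ has $\mu(x')\le s(u')$. Therefore (4.4) yields

$$\langle z'-z,\,L_\theta z-a\rangle=\langle u'-u,\,A_\theta u-p\rangle-\mu\big(x'-x+b(u')-b(u)\big)\ge0. \qquad ∎$$

LEMMA 5. Let $C$ be $C_0$ or $Q$. Suppose $z=(x+b(u),u)$ solves $\mathcal V(a)$ for $L_\theta$ and $C$, with $t>0$ and $\Delta_n(u)\to0$. Then $\Omega$ jumps by $2t$ at $a$.

*Proof.* We first find countable sets $Y_N\subset X$ and a functional $h\in E^*$ of norm one such that

$$4g_n(u)\ge2t\text{ on }Y_N\text{ for } n\le N,\qquad h(e)=\lambda\text{ whenever } e\equiv\lambda\text{ on some }Y_N. \tag{4.6}$$

In Case I, let $k_n$ be the least $k$ with $\pi_n\{k_\gamma\le k\}\ge t/2$. Then also $\pi_n\{k_\gamma\ge k_n\}\ge t/2$. Let $Y_N$ consist of the sequences beginning with $\xi_N:=(k_1,\dots,k_N)$, and let $h(e)$ be the limit of $e(\xi_N)$ along a free ultrafilter.

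In Case II, the support of $u$ is countable, so some $\xi<\omega_1$ exceeds $k_\gamma$ for every $\gamma$ in that support. Take $Y_N:=\{\xi\}$ and $h(e):=e(\xi)$.

Identify $h$ with $(h,0)\in W_0$. Let $x_N$ equal $t$ on $Y_N$ and $x$ elsewhere. By (4.6), $x_N\in I_N(u)$. Resetting as in (4.3) gives points $z_N:=(x_N+b(u_N),u_N)\in C$ with $u_N\to u$ and $b(u_N)\to b(u)$. By Lemma 3, $\mu(x_N-x)\to0$.

Let $\varepsilon>0$ and $z^+\in\Omega(a+\varepsilon h)$. Then

$$\langle z_N-z^+,\,L_\theta z^+-a-\varepsilon h\rangle\ge0,\qquad\langle z^+-z,\,L_\theta z^+-a\rangle\ge0,$$

the second inequality following from $z\in\Omega(a)$ and monotonicity. Adding them gives

$$\varepsilon\langle z_N-z^+,h\rangle\le\langle z_N-z,\,L_\theta z^+-a\rangle .$$

The right side tends to $0$, since $L_\theta z^+$ has first component zero. Also $\langle z_N,h\rangle\to t+h(b(u))$. Hence

$$\langle z^+,h\rangle\ge t+h(b(u)).$$

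The same argument, with $x_N=-t$ on $Y_N$, gives $\langle z^-,h\rangle\le-t+h(b(u))$ for $z^-\in\Omega(a-\varepsilon h)$. Subtraction proves (1.1) with $\kappa=2t$. ∎

*Proof of Theorem 2.* Part (a) follows from Lemmas 4 and 5 with $J=\{1\}$.

In Case I, $g_n(u)(\xi)=0$ once $n$ exceeds the length of $\xi$. So $I(u)$ has at most one element, and a point of $Q$ is determined by $u$. By (3.1), $L_1$ is strictly monotone on $Q$, and (b) follows.

In Case II, take $u$ from Lemma 4 and $\xi$ as in the proof of Lemma 5. By (4.6), the value at $\xi$ of any $x\in I(u)$ may be changed to any number in $[-t,t]$ without leaving $I(u)$. By Lemma 4 each choice gives a solution. This proves (c). ∎

The examples pass to larger spaces, at the cost of linearity.

THEOREM 3. (a) Suppose $Z$ contains $\ell_\infty$. Then there exist a bounded closed convex set $C\subset Z$ and a bounded, norm continuous, strictly monotone map $T:C\to W$ such that, for every $a\in W$, the problem $\mathcal V(a)$ has exactly one solution and $\Omega$ jumps by $2$ at $a$.

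(b) Suppose $Z$ contains $\ell_\infty^c(\omega_1)$. Then there exist a bounded closed convex set $C\subset Z$ and a bounded, norm continuous, monotone map $T:C\to W$ such that every $\Omega(a)$, $a\in W$, contains a segment of length $2$.

In both cases $T+N_C$ is maximal monotone.

*Proof.* Use Case I for (a) and Case II for (b), with $\theta=1$. Let $\Omega_0$ be the solution multifunction of Theorem 2.

The space $\ell_1(\Gamma)$ is isometric to the discrete measures in $C[0,1]^*$, and the dual of a separable space embeds isometrically in $\ell_\infty$. In both cases $E\times\ell_\infty$ is isometric to $E$. So there is a bounded linear map $j:Z_0\to Z$ with $\|jz\|\ge\|z\|$ for all $z$. Its adjoint $j^*:W\to W_0$ is onto. By the Bartle-Graves theorem [2], $j^*$ has a continuous right inverse $\sigma$ which is bounded on bounded sets. Put

$$C:=j(C_0),\qquad T(jz):=\sigma(L_1z).$$

For $z\in C_0$ and $z'\in Z_0$ one has $\langle jz',T(jz)-a\rangle=\langle z',L_1z-j^*a\rangle$. Thus $T$ inherits the monotonicity properties of $L_1$, and $\Omega(a)=j\Omega_0(j^*a)$. By the Hahn-Banach theorem, each $h\in W_0$ with $\|h\|\le1$ equals $j^*h'$ for some $h'$ with $\|h'\|\le1$. Both (a) and (b) now follow from Theorem 2.

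For maximality, let $(\hat z,\hat w)$ be monotonically related to $T+N_C$. The values of $N_C$ are cones, so $(\hat z,0)$ is monotonically related to $N_C$. Since $N_C$ is maximal [17], $\hat z\in C$. Testing at $\hat z+\tau(z'-\hat z)$ with $z'\in C$, dividing by $\tau$ and letting $\tau\downarrow0$ gives $\hat w-T(\hat z)\in N_C(\hat z)$. ∎

In reflexive spaces, ill posed monotone problems are handled by Browder-Tikhonov regularization [1]. No method of any kind can do the same for the problem in Theorem 3(a).

COROLLARY 3A. For the problem in Theorem 3(a), let $M_k:W\to Z$ be arbitrary maps and let $\delta_k>0$, $k=1,2,\dots$. Then all $a$ in a residual subset of $W$ satisfy

$$\sup_{\|a'-a\|\le\delta_k}\|M_k(a')-\Omega(a)\|\ge1\quad\text{for every } k.$$

*Proof.* Fix $k$ and a rational $r<1$, and let $G$ be the set of $a$ at which the supremum is at most $r$. It suffices to show that $G$ is nowhere dense. Otherwise $G$ is dense in an open ball $V$ with some center $a_0$ and radius less than $\delta_k$. Then $\|\Omega(a)-M_k(a_0)\|\le r$ on $G\cap V$.

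Let $h$ be a jump direction at $a_0$, and take $\varepsilon>0$ with $a_0\pm2\varepsilon h\in V$. Approach these two points from within $G\cap V$ and apply (2.1) at $a_0\pm\varepsilon h$. This gives

$$\pm\big\langle\Omega(a_0\pm\varepsilon h)-M_k(a_0),\,h\big\rangle\le r.$$

Adding and using (1.1) yields $2\le2r$, a contradiction. ∎

The link between regularizability and Baire category is due to Vinokurov [20].

**5. Refinements: the monotone linear complementarity case.** For the cone $Q$ of (4.2), put $Q^\circ:=\{w\mid\langle z,w\rangle\le0\text{ for all }z\in Q\}$ and $Q^*:=-Q^\circ$. With $T=L_1$ and $C=Q$, problem $\mathcal V(a)$ becomes

$$z\in Q,\qquad L_1z-a\in Q^*,\qquad\langle z,L_1z-a\rangle=0. \qquad \mathcal C(a)$$

The operator is bounded and $Q$ has the bounded base $C_0$. Apart from reflexivity, this is the setting of [13, Theorem 6]. The point $z=0$ solves $\mathcal C(a)$ exactly when $a\in Q^\circ$.

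THEOREM 4. In both cases, $\mathcal C(a)$ is solvable for every $a\in W_0$, and

$$\|z\|\le36\operatorname{dist}(a,Q^\circ)\quad\text{for all } z\in\Omega(a). \tag{5.1}$$

The problem is well posed if and only if $a\in Q^\circ$. In Case I the solution is always unique. In Case II it is unique if and only if $a\in Q^\circ$.

*Proof.* By (3.1), every $z\in Q$ satisfies

$$\langle z,L_1z\rangle\ge t^2/9\ge\|z\|^2/36 .$$

A solution also satisfies $\langle z,L_1z\rangle=\langle z,a\rangle\le\|z\|\operatorname{dist}(a,Q^\circ)$. This proves (5.1).

Apply Lemma 4 with $J=[0,\rho]$ and $\rho>18\|a\|$. Testing any of the resulting solutions at $z'=0$ gives $t^2/9\le2t\|a\|$, so $t<\rho$. The constraint $t\le\rho$ is thus inactive, and by convexity these points solve the problem on all of $Q$.

If $a\in Q^\circ$, then (5.1) gives well-posedness. If $a\notin Q^\circ$, then $t>0$, and Lemma 5 gives a positive jump at $a$. The assertions about uniqueness follow as in the proof of Theorem 2. ∎

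**6. Application to Banach lattices.** A Banach lattice is *Dedekind $\sigma$-complete* if every order bounded sequence has a supremum. This class includes all Lebesgue, Lorentz and Orlicz spaces. The norm is *order continuous* if every net decreasing to $0$ converges to $0$ in norm.

THEOREM 5. For a Dedekind $\sigma$-complete Banach lattice $Z$, the following conditions are equivalent:

(I) $Z$ satisfies (GW).

(II) Whenever $C$ is bounded, $T:C\to W$ is continuous and strictly monotone, and $\mathcal D(\Omega)=W$, at least one problem $\mathcal V(a)$ is well posed.

(III) $Z$ does not contain $\ell_\infty$.

(IV) The norm of $Z$ is order continuous.

*Proof.* Clearly (I) $\Rightarrow$ (II), and (II) $\Rightarrow$ (III) by Theorem 3(a). For Dedekind $\sigma$-complete lattices, (III) $\Rightarrow$ (IV) is classical [12, Propositions 1.a.7 and 1.a.8]. Davis-Ghoussoub-Lindenstrauss [4] proved that every Banach lattice with order continuous norm has an equivalent LUR norm. Hence (IV) $\Rightarrow$ (I) by Proposition 1(b). ∎

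For example, (GW) holds in $L^1$ and in spaces of measures. For a finite Young function $\Phi$, it holds in the Orlicz space $L^\Phi[0,1]$ exactly when $\Phi$ satisfies the $\Delta_2$ condition at infinity.

THEOREM 6. Let $\nu$ be a semifinite measure. Then $L^\infty(\nu)$ satisfies (GU) if and only if $\nu$ is $\sigma$-finite. It satisfies (GW) if and only if it is finite-dimensional.

*Proof.* If $\nu$ is $\sigma$-finite, choose a finite measure $\nu'$ with the same null sets. The equivalent norm $\|f\|_\infty+\|f\|_{L^2(\nu')}$ is strictly convex, so Proposition 1(a) gives (GU).

If $\nu$ is not $\sigma$-finite, transfinite induction gives $\omega_1$ pairwise disjoint sets of finite positive measure. Then $L^\infty(\nu)$ contains $\ell_\infty^c(\omega_1)$, and (GU) fails by Theorem 3(b).

An infinite-dimensional $L^\infty(\nu)$ contains $\ell_\infty$, so the last assertion follows from Theorem 3(a) and Proposition 1(b). ∎

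For general Banach spaces a gap remains. An equivalent LUR norm is sufficient for (GW), and the absence of $\ell_\infty$ is necessary. We do not know whether the latter condition is sufficient outside the class covered by Theorem 5.
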